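# Pure Exploration When the Opponent Is Allowed to Move

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-based algorithms for pure exploration simulate an opponent who proposes a new alternative bandit model in every round. Their stopping rule only refutes alternatives that stand still. We ask what it costs to refute an opponent that really moves. The environment may change its model $S$ times, adaptively, and with probability $1-\delta$ the answer must be right for at least one of the models it used.

Under this requirement we determine the optimal asymptotic sample complexity on stationary bandits, for every query, every structure and every limit $\sigma\in[0,\infty]$ of $S/\ln(1/\delta)$. It is given by a version of the Pure Exploration Game in which the opponent is a log-optimal investor who pays proportional transaction costs.

It follows that $o(\ln(1/\delta))$ changes are free. For generic Best Arm instances the relative cost of a small $\sigma$ has order $\sigma\ln(1/\sigma)$, while following the oracle proportions costs at least order $\sqrt\sigma$. Unlimited changes at most square the characteristic time, unless the rewards take only two values, and the square is attained. We solve two instances in closed form in the small-gap limit.

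## 1 Introduction

A pure exploration algorithm samples the arms of a bandit until it can answer a query about their means. Degenne, Koolen and Ménard [1] build such algorithms from a game. MAX chooses arms, and MIN chooses alternative models that fit the data but have a different answer. Inside their algorithms MIN revises its choice in every round. The environment, for which MIN stands, has no such freedom. We study what happens when it does.

We use the notation of [1]. There are $K$ arms from a one-parameter exponential family. The distribution with mean $x$ is $\nu_x$, and $d(x,y)=\mathrm{KL}(\nu_x,\nu_y)$. A problem consists of a set $\mathcal M$ of mean vectors and an answer function $i^*$ with finitely many values. We write $\neg i=\{\lambda\in\mathcal M:i^*(\lambda)\ne i\}$ and $L=\ln(1/\delta)$. The value of the Pure Exploration Game at $\mu$ is
$$D_\mu=\max_{w\in\triangle_K}\ \inf_{\lambda\in\neg i^*(\mu)}\ \sum_k w^k d(\mu^k,\lambda^k),$$
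and a maximiser is called an oracle allocation. The optimal sample complexity of $\delta$-correct algorithms is $(1+o(1))L/D_\mu$ [1, 2, 3]. It is reached by stopping with the generalised likelihood ratio test (GLRT).

A single change of model can defeat that test. Take one Gaussian arm of unit variance, let $\mathcal M=\{-\Delta,0,\Delta\}$, and ask whether the mean is zero. Put $D=\Delta^2/2$, and let the mean be $\Delta$ for $0.6L/D$ rounds and $-\Delta$ afterwards. Up to time $1.2L/D$, the statistic for "non-zero" stays below $(0.6+o(1))L$, while the statistic for "zero" reaches $(1.2-o(1))L$. With probability tending to one, the test declares that the mean is zero, which it never was.

**Definition 1.** Let $H_t=(k_1,X_1,\dots,k_t,X_t)$ be the history. An *environment* $\phi$ has a private random seed $U$ and plays $\lambda_t=\phi_t(U,H_{t-1})\in\mathcal M$ in round $t$. The algorithm, which has an independent seed, simultaneously picks $k_t$ and observes $X_t\sim\nu_{\lambda_t^{k_t}}$. Let $S_n=\#\{t<n:\lambda_{t+1}\neq\lambda_t\}$. An algorithm with stopping time $\tau$ and answer $\hat\imath$ is *$(\delta,S)$-correct* if
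$$\mathbb P_\phi\big(\tau<\infty\ \text{ and }\ \hat\imath\notin\{i^*(\lambda_t):t\le\tau\}\big)\le\delta$$
for every environment that never makes more than $S$ changes.

For $S=0$ this is $\delta$-correctness. If the means drift but the answer stays the same, the algorithm must return that answer. If the answer changes too, the algorithm must avoid answers that were false throughout. We ask how small $\mathbb E_\mu[\tau]$ can be, under this requirement, when the bandit is in fact a stationary $\mu$.

**Our contributions.** Let $S/L\to\sigma$ as $\delta\to0$. We prove that the optimal sample complexity is $(T_\mu(\sigma)+o(1))L$, where
$$T_\mu(\sigma)=\inf_{c\ge0}\frac{1+c\sigma}{g_\mu(c)},\qquad 0\cdot\infty=0.$$
Here $g_\mu(c)$ is the value of a game in which MIN invests in the alternatives, earns their likelihood ratios as returns, and loses a fraction $1-e^{-c}$ of any wealth that it moves. One algorithm attains this value at every $\mu$ (Theorem 1). The game of [1] is the limit $c\to\infty$, where MIN buys and holds.

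We then evaluate the game.

- As $\sigma\to0$, the excess $T_\mu(\sigma)-1/D_\mu$ is always $O(\sqrt\sigma)$, and this order can occur. For generic Best Arm instances with $K\ge3$ it is $\Theta(\sigma\ln(1/\sigma))$. No sampling rule that ignores the observations achieves this, even if it knows $\mu$ (Theorem 2).
- Outside two-point families, $T_\mu(\infty)\le C/D_\mu^2$, with $C$ independent of $K$ and of the query. Best Arm Identification attains this bound (Theorem 3).
- In the one-arm example, the ratio $D_\mu T_\mu(\sigma)$ has an explicit small-gap limit, which grows like $\sigma^{2/3}$ (Theorem 4).

**Related work.** The game goes back to [2, 3]. Degenne and Serré [4] study optimal rates for stationary identification using e-variables on blocks of fixed size, as our algorithm does.

Best Arm Identification with changing rewards is studied in [6, 7], and by Zierahn et al. [5] for a common adversarial shift of all means. These works also give performance guarantees while the rewards change, which we do not. We obtain exact constants, for general queries and for every rate of change. Castro and Tánczos [10] study adaptive detection of a sparse signal that moves at random.

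The closest results concern testing against an adversary who may change the distribution at every step. There the error exponent is a divergence from a convex hull, both for passive observation [8] and for controlled inputs [9]. Our formula at $\sigma=\infty$ is the pure exploration form of that fact. We know of no earlier treatment of $0<\sigma<\infty$, or of the comparison with $D_\mu^2$.

We borrow several tools. The duality between log-optimal investment [11] and e-variables is from [14, 15]. The no-trade band in Section 4 is that of Taksar, Klass and Assaf [12], and the exponent $2/3$ is familiar for small transaction costs [13]. We also use a virtual queue [16] and the dynamic regret of gradient descent [17]. Balancing likelihood ratios by feedback is due to Keener [18] and to Lalley and Lorden [19]. The square-root loss without feedback appears in [20].

## 2 Optimal algorithms against a moving environment

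### 2.1 Model and assumption: means in a compact interval

As in [1], we assume $\mathcal M\subseteq\mathcal B=[\mu_{\min},\mu_{\max}]^K$, where the interval lies inside the open set of possible means. All sets and maps are Borel.

Fix $\mu\in\mathcal M$ and write $\Lambda=\neg i^*(\mu)$. We assume $\Lambda\neq\emptyset$ and $D_\mu>0$, and we often drop the subscript $\mu$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the problem and on $\mu$.

Let $\eta(x)$ and $v(x)$ be the natural parameter and the variance of $\nu_x$, and put $a^k(\lambda)=\eta(\lambda^k)-\eta(\mu^k)$. The likelihood ratio $r_t(\lambda)$ of $\lambda$ against $\mu$ in round $t$ satisfies
$$\ln r_t(\lambda)=a^{k_t}(\lambda)(X_t-\mu^{k_t})-d(\mu^{k_t},\lambda^{k_t}).\tag{1}$$
As a function of $\lambda\in\mathcal B$, this has absolute value and Lipschitz constant at most $C(1+|X_t|)$.

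### 2.2 Ingredients of the algorithm

**A game with transaction costs.** For an environment $\phi$ confined to $\Lambda$ and a cost $c\ge0$, define the *wealth*
$$W_n=\mathbb E_U\Big[e^{-cS_n}\prod_{t\le n}r_t(\lambda_t)\Big].$$
The history is held fixed in this expectation, so $W_n$ is a function of $H_n$.

This is the wealth of an investor who first spreads one unit over the alternatives. In round $t$ the holding in $\lambda$ is multiplied by $r_t(\lambda)$. Between rounds the investor may move wealth, and whatever is moved is multiplied by $e^{-c}$.

For every non-negative function $Y$ of $H_n$ and of the algorithm's seed, a change of measure gives
$$\mathbb E_\phi[Ye^{-cS_n}]=\mathbb E_\mu[YW_n].\tag{2}$$
MAX chooses a randomised sampling rule $\pi$ and wants the wealth to decay. Let
$$V_n(c)=\sup_\pi\inf_\phi\ \mathbb E^\pi_\mu[-\ln W_n].$$
The one-round value does not depend on $c$. It equals
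$$G_\mu=\max_{w\in\triangle_K}\ \inf_{q\in\mathbb P(\Lambda)}\ \sum_k w^k\,\mathrm{KL}\Big(\nu_{\mu^k},\int\nu_{\lambda^k}\,q(d\lambda)\Big).$$
MIN's mixed strategy now sits inside the divergence, whereas in [1] it sits outside.

**Lemma 1.** The supremum and infimum in $V_n(c)$ can be exchanged, and $V_n(c)$ is unchanged if $\Lambda$ is replaced by its closure $\bar\Lambda$. The limit $g_\mu(c)=\lim_nV_n(c)/n$ exists and is non-decreasing in $c$. Moreover,
$$V_n(c)\le ng(c)\le V_n(c)+c,\qquad G\le g(c)\le\min\{D,\,G+c\}.$$

In particular $g(0)=G$, and the $n$-round game determines $g(c)$ to within $c/n$.

**Certificates.** A *certificate* for answer $i$ consists of a cost $c$, a block length $n$, a sampling rule $\pi$ and a positive function $Y$ of $H_n$ such that
$$\mathbb E^\pi_\phi[Ye^{-cS_n}]\le1\quad\text{for every environment confined to }\neg i.$$
We require $\ln Y$ to be integrable under every stationary $\xi\in\mathcal B$, and we set $\mathrm{rate}(\xi)=\mathbb E^\pi_\xi[\ln Y]/n$.

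**Lemma 2.** The value $g_\mu(c)$ is the supremum of $\mathrm{rate}(\mu)$ over certificates for $i^*(\mu)$ with cost $c$. The supremum is unchanged if $\ln Y$ is required to be bounded.

The algorithm estimates $\mu$, selects a certificate and runs it on fresh samples.

> **Algorithm 1.** Input: $\delta$ and $S$. For each $\ell=L+1,L+2,\dots$, run the following epoch.
>
> 1. Pull each arm $\lceil\sqrt\ell\rceil$ times. Round the means of these pulls to the nearest point $\hat\mu$ of a finite grid in $\mathcal B$ with mesh at most $1/\ell$.
> 2. Call a certificate, for any answer, *eligible* if $n\le\ln\ell$, $|\ln Y|\le\ln\ell$ and $\mathrm{rate}(\hat\mu)>\ell^{-1/8}$. Its *duration* is
> $$N=\frac{\ell+cS}{\mathrm{rate}(\hat\mu)-\ell^{-1/8}}.$$
> Select an eligible certificate whose duration is within $1$ of the infimum. If there is none, or if $N>\ell^2$, go to the next epoch.
> 3. Run $\pi$ on $\lceil N/n\rceil$ blocks, each with a fresh seed. Stop and output the certificate's answer if the block values satisfy $\sum_b\ln Y_b\ge\ell+cS$.

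### 2.3 Outline of the proof and main result

Each change of model costs a certificate at most $c$ units of evidence. The threshold $L+cS$ is therefore safe, and evidence accumulates at a rate close to $g(c)$. This gives the upper bound.

For the lower bound, we must turn an investor who pays for changes into an environment with a hard budget. The right price $c$ depends on how the algorithm samples. The environment therefore adjusts $c$ from block to block, raising it when its wealth is carried by paths with too many changes. Appendix B contains the full proof.

**Theorem 1.** Let $S=S_\delta$ satisfy $S/L\to\sigma\in[0,\infty]$ as $\delta\to0$. Every family of $(\delta,S)$-correct algorithms satisfies
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu[\tau]}{L}\ \ge\ T_\mu(\sigma)=\inf_{c\ge0}\frac{1+c\sigma}{g_\mu(c)}.$$
Algorithm 1 is $(\delta,S)$-correct for all $\delta$ and $S$, and it satisfies $\mathbb E_\mu[\tau]/L\to T_\mu(\sigma)$ for every $\mu$. The endpoints are $T_\mu(0)=1/D_\mu$ and $T_\mu(\infty)=1/G_\mu$.

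If $G<D$, the bound $g(c)\le\min\{D,G+c\}$ gives $T(\sigma)>1/D$ for every $\sigma>0$. Protection against changes is thus free to first order exactly when $S=o(L)$ or $G=D$.

## 3 Strategies for the two players

### 3.1 Few changes

We use two properties of the original Pure Exploration Game.

- The instance is *regular* if there are an oracle allocation $w$ with positive entries and best responses $\zeta_1,\dots,\zeta_m\in\bar\Lambda$ to it with the following properties. The vectors $d_j=(d(\mu^k,\zeta_j^k))_k$ are linearly independent, and
$$\sum_kw^kd(\mu^k,\lambda^k)\ge D+\kappa\min_j\|\lambda-\zeta_j\|^2\qquad\text{for all }\lambda\in\Lambda.$$
- The instance is *mixed* if there is a finitely supported distribution $q$ on $\bar\Lambda$ with $\max_k\mathbb E_{\lambda\sim q}d(\mu^k,\lambda^k)\le D$, under which no coordinate $\lambda^k$ is constant.

Both running examples of [1] have these properties.

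**Lemma 3.** Let $\mathcal M=\mathcal B$. The following instances are regular and mixed:

1. Best Arm Identification with $K\ge3$, a unique best arm, and suboptimal means that are not all equal.
2. Minimum Threshold (is $\min_k\mu^k<\gamma$?) with $K\ge2$ and $\mu_{\min}<\gamma<\min_k\mu^k$.

**Theorem 2.** For all sufficiently small $\sigma>0$, the following hold.

(a) Every instance satisfies $D\,T(\sigma)\le1+C\sqrt\sigma$. For Gaussian arms, $D\,T(\sigma)\le1+\sqrt{8K\sigma}+O(\sigma)$.

(b) Regular instances satisfy $D\,T(\sigma)\le1+C\sigma\ln(1/\sigma)$.

(c) Mixed instances satisfy $D\,T(\sigma)\ge1+\kappa\sigma\ln(1/\sigma)$.

(d) On a mixed instance, consider $(\delta,S)$-correct algorithms with $S/L\to\sigma$ whose arm sequence does not depend on the observations. It may depend on $\mu$ and on the seed. Then $\liminf D\,\mathbb E_\mu[\tau]/L\ge1+\kappa\sqrt\sigma$.

On the instances of Lemma 3, each tolerated change thus costs $\Theta(\ln(L/S))$ samples, in the limit $\delta\to0$ followed by $\sigma\to0$. Under the oracle proportions it costs $\Omega(\sqrt{L/S})$. The experiments of [1] found the oracle proportions slower than Track-and-Stop, although both are first-order optimal for $S=0$. Against a moving opponent, reacting to the noise matters already at first order.

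With one arm, every algorithm falls under (d). The example in the introduction is mixed at $\mu=0$, so the order in (a) cannot be improved.

### 3.2 Unlimited changes

For Bernoulli arms, a mixture of distributions is the distribution with the averaged mean. Then $G$ is the value of the original game against the convex hull of $\Lambda$. It equals $D$ when $\Lambda$ is convex, and it vanishes when $\mu$ lies in the hull. When rewards take more than two values, mixing leaves a trace in the second moment.

**Theorem 3.** Suppose that the support of the family has at least three points. There is a $\kappa>0$, depending only on the family and on $[\mu_{\min},\mu_{\max}]$, such that every instance of every problem satisfies
$$\kappa D_\mu^2\le G_\mu\le D_\mu.$$
The exponent $2$ is optimal. For Best Arm Identification with unit-variance Gaussian arms, $\mathcal M=[-1,1]^K$, $K\ge3$ and $\mu=(\Delta,0,\dots,0)$ with $0<\Delta\le1$,
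$$T_\mu(0)\asymp K/\Delta^2\qquad\text{and}\qquad T_\mu(\infty)\asymp K^2/\Delta^4,$$
with universal constants.

The hard environment in this example keeps changing which arm beats arm 1.

Unlimited changes also rule out deterministic tracking. Take Best Arm Identification on $\mathcal B$, with $\mu$ in the interior. An environment that can predict $k_t$ can agree with $\mu$ on that arm while staying in $\Lambda$. It then reproduces the law of the data exactly.

## 4 Two solved instances

When there are two alternatives and the gaps are small, MIN's optimal strategy is to keep the ratio of its two holdings inside a band.

**Theorem 4.** Consider unit-variance Gaussian arms with $\mu=0$. Fix $c>0$ and let $\Delta\to0$.

(i) For one arm and $\Lambda=\{-\Delta,\Delta\}$,
$$g(c)/D\to\tanh^2u,\qquad\text{where }\sinh 2u-2u=c.$$

(ii) For two arms and $\Lambda=\{(-\Delta,0),(0,-\Delta)\}$, which is a structured Minimum Threshold instance,
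$$g(c)/D\to1-\big(\sqrt{2e^c}+\sqrt{e^c-1}\big)^{-2}.$$

In both cases, for $0<\sigma<\infty$, the limit of $D\,T(\sigma)$ is obtained by substituting the limit of $g/D$ into Theorem 1.

In case (i) this limit is
$$\Phi(\sigma)=\min_{u>0}\frac{1+\sigma(\sinh2u-2u)}{\tanh^2u}.$$
As $\sigma\to0$ we have $\Phi(\sigma)-1\sim\sqrt{8\sigma}$, which matches the constant in Theorem 2(a). As $\sigma\to\infty$ we have $\Phi(\sigma)\sim(12\sigma^2)^{1/3}$. In this regime the sample size is about $(12S^2L)^{1/3}/D$, which is much smaller than $S/D$. The learner can therefore refute a moving opponent even though the average stretch between changes carries almost no evidence.

In case (ii) the limit is $1+\sigma\ln(1/\sigma)+O(\sigma)$ as $\sigma\to0$. MAX's strategy is to pull the arm that tests MIN's larger holding.

## 5 Conclusion

Giving the environment the freedom of the $\lambda$-player turns the Pure Exploration Game into a portfolio problem with transaction costs. Its value gives the exact first-order cost of tolerating any number of changes.

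Our correctness guarantee holds at every $\delta$, but the sample complexity results are asymptotic and concern stationary bandits. Algorithm 1 searches over certificates and is not computationally efficient in general. Finite-confidence bounds with a best-response oracle remain open, as do guarantees on the stopping time while the environment is moving.

## A The game and its certificates

The set $\mathcal W$ of wealths $W_n$ is convex, since an environment can use its seed to choose between two environments. Every $W\in\mathcal W$ satisfies $\mathbb E^\pi_\mu W\le1$ and
$$-cn-C\sum_{t\le n}(1+|X_t|)\ \le\ \ln W\ \le\ C\sum_{t\le n}(1+|X_t|).\tag{3}$$

### A.1 Proof of Lemma 1

**Minimax.** Let $\rho=\sum_k\delta_k\otimes\nu_{\mu^k}$. Represent a sampling rule by the functions $p_t=\prod_{s\le t}\pi(k_s\mid H_{s-1})$. These are exactly the non-negative functions such that $p_0=1$, $p_t$ depends only on $(H_{t-1},k_t)$, and $\sum_{k_t}p_t=p_{t-1}$. The tuples $(p_t)_{t\le n}$ thus form a convex, weak-$*$ compact subset of $L^\infty(\rho^{\otimes n})^n$.

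The payoff is $-\int p_n\ln W\,d\rho^{\otimes n}$. It is convex in $W$. By (3) it is linear and weak-$*$ continuous in $p$. Fan's theorem [22] allows supremum and infimum to be exchanged when the payoff is concave and upper semicontinuous on a compact convex set in the maximising variable, and convex in the minimising variable. It applies here.

**Closure.** Compose an environment in $\bar\Lambda$ with a finitely-valued map into $\Lambda$ that moves points by at most $\epsilon$. This adds no changes. By (1) it lowers $\mathbb E\ln W_n$ by at most $Cn\epsilon$.

**The limit.** We claim that
$$V_n+V_m\le V_{n+m}\le V_n+V_m+c.$$
For the left inequality, MAX concatenates two near-optimal rules. Given $H_n$, the ratio $W_{n+m}/W_n$ is at most the wealth of an $m$-round environment. That environment is the continuation of $\phi$, with the law of $U$ reweighted in proportion to $e^{-cS_n}\prod_{t\le n}r_t(\lambda_t)$.

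For the right inequality, MIN concatenates two environments that are near-optimal against all sampling rules, with independent seeds. This adds at most one change.

Fekete's lemma, applied to $V_n$ and to $V_n+c$, gives $g=\sup_nV_n/n=\inf_n(V_n+c)/n$. Taking $n=1$ yields $G\le g\le G+c$. A constant environment $\lambda$ has payoff $\sum_k\mathbb E[N_n^k]\,d(\mu^k,\lambda^k)$, where $N_n^k$ counts the pulls of arm $k$. Hence $V_n\le nD$. Finally, $g$ is non-decreasing because $W_n$ is non-increasing in $c$. ∎

### A.2 Proof of Lemma 2

For any certificate, (2) and Jensen's inequality give $\mathbb E_\mu\ln Y\le\mathbb E_\mu[-\ln W]$ for all $W\in\mathcal W$. Hence $\mathrm{rate}(\mu)\le V_n/n\le g$.

Conversely, fix $n$ and $\pi$. Let $W^{(1)},W^{(2)},\dots$ be a maximising sequence for $\mathbb E_\mu\ln W$ over $\mathcal W$. Since $\mathcal W$ is convex,
$$\mathbb E\ln\cosh\Big(\tfrac12\ln\frac{W^{(i)}}{W^{(j)}}\Big)=\mathbb E\ln\frac{W^{(i)}+W^{(j)}}2-\frac{\mathbb E\ln W^{(i)}+\mathbb E\ln W^{(j)}}2\longrightarrow0.$$
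By Jensen's inequality, $(\ln W^{(j)})$ is Cauchy in $L^1$. Call its limit $\ln W^*$.

For $W\in\mathcal W$, the mixture $(1-\epsilon)W^{(j)}+\epsilon W$ belongs to $\mathcal W$, and its logarithm is 1-Lipschitz in $\ln W^{(j)}$. Passing to the limit gives
$$\mathbb E\ln\big(1+\epsilon(W/W^*-1)\big)\le0.$$
Divide by $\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence gives $\mathbb E[W/W^*]\le1$.

By (2), $Y=\min\{(1-\epsilon)/W^*+\epsilon,\ M\}$ is therefore a certificate, and $\ln Y$ is bounded. As $M\to\infty$, $\mathbb E_\mu\ln Y$ tends to a limit that is at least $\ln(1-\epsilon)+\inf_W\mathbb E_\mu[-\ln W]$. It remains to let $\epsilon\to0$ and to optimise over $\pi$ and $n$. ∎

## B Sample complexity proof

The identity $T(\infty)=1/G$ follows from Lemma 1. The identity $T(0)=1/D$ follows from $g\le D$ and inequality (6) below, whose proof does not use Theorem 1.

### B.1 Correctness

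Condition on $U$ and on everything before step 3 of an epoch, and let $i$ be the selected answer. An error in this epoch requires all models played in step 3 to lie in $\neg i$. We may therefore assume that the first one does, and freeze the environment just before it would leave $\neg i$.

Let $S^{(b)}$ count the changes inside block $b$. Each factor of $\prod_bY_be^{-cS^{(b)}}$ has conditional mean at most one, and $\sum_bS^{(b)}\le S$. By Markov's inequality the epoch errs with probability at most $e^{-\ell}$. The sum over all epochs is at most $\delta$.

### B.2 Upper bound

Fix $T>T(\sigma)$. By Lemma 2 there is a *reference* certificate with bounded $\ln Y$, positive rate and $(1+c\sigma)/\mathrm{rate}(\mu)<T$. The statements below hold in all epochs once $\delta$ is small enough.

For every certificate with $|\ln Y|\le\ln\ell$, Pinsker's inequality gives
$$|\mathrm{rate}(\xi)-\mathrm{rate}(\mu)|\le C\|\xi-\mu\|\ln\ell.$$
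By Chernoff's bound, $\|\hat\mu-\mu\|\le\ell^{-1/7}$ except with probability $Ce^{-\kappa\ell^{3/14}}$. On this event all these rates are estimated to within $\ell^{-1/8}/2$. The reference certificate is then eligible, and the selected one has $N\le T\ell$.

On the same event, the number of blocks $B=\lceil N/n\rceil$ satisfies $B\ge\ell/\ln\ell$, and
$$\ell+cS\le Bn\big(\mathrm{rate}(\mu)-\ell^{-1/8}/2\big).$$
By Hoeffding's inequality, step 3 fails to stop with probability at most $\exp(-\ell^{3/4}/(8\ln^3\ell))$.

So each epoch, given the past, stops with $N\le T\ell$ with probability at least $1-\ell^{-4}$. No epoch is longer than $2\ell^2$. Hence
$$\mathbb E_\mu[\tau]\le TL+o(L)+2(L+1)^2L^{-4}+\sum_{j\ge2}2(L+j)^2L^{-4(j-1)}=TL+o(L).$$

### B.3 Lower bound

We let the algorithm continue sampling after it has stopped.

**Lemma 4.** For each $\delta$, fix a horizon $N$ and an environment confined to $\Lambda$ that makes at most $S$ changes. Let $Z$ be its wealth at time $N$ with $c=0$. If $\mathbb P_\mu(-\ln Z>(1-\epsilon)L)\to0$ for some $\epsilon>0$, then $\mathbb P_\mu(\tau\le N)\to0$.

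*Proof.* Let $A=\{\tau\le N,\ \hat\imath=i^*(\mu)\}$. By (2),
$$\delta\ge\mathbb P_\phi(A)\ge\delta^{1-\epsilon}\,\mathbb P_\mu(A,\ Z\ge\delta^{1-\epsilon}).$$
So $\mathbb P_\mu(A)\to0$. Under $\mu$, stopping with another answer has probability at most $\delta$. ∎

Assume first that $0<\sigma<\infty$, and take $0<T<T'<T(\sigma)$. Then $g(c)\le(1+c\sigma)/T'$ for all $c$. Fix a large $n$ and put $h=\lceil n\sigma/T'\rceil$.

**One block.** By Lemma 1, for each $c$ there is an $n$-round environment $\phi_c$ whose wealth at cost $c$ satisfies
$$\mathbb E^\pi_\mu[-\ln W]\le n/T'+ch+1\qquad\text{for every }\pi.\tag{4}$$
For $c$ above some $c_0$, a constant environment satisfies (4), and we choose $\phi_c$ to be constant.

Write $W=\sum_{j<n}e^{-cj}Z(j)$, where $Z(j)=\mathbb E_U[\mathbf 1\{S_n=j\}\prod_tr_t(\lambda_t)]$. Let $J$ be the first index of a largest term. Then $J$ is a function of the history, and $Z(J)\ge We^{cJ}/n$.

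**Adjusting the price.** Play $B=\lfloor TL/n\rfloor$ blocks with independent seeds. In block $b$ use $\phi_{c_b}$, where
$$c_b=\frac{Q_b}{(n+h)^2},\qquad Q_1=0,\qquad Q_{b+1}=(Q_b+J_b-h)_+.$$
Freeze the environment if it ever completes $S$ changes.

We have $J_b=0$ whenever $c_b\ge c_0$. So the integers $Q_b$ are bounded by $\bar Q=c_0(n+h)^2+n$, and $\sum_bJ_b\le Bh+\bar Q$. Summing the inequalities $Q_{b+1}^2\le Q_b^2+2Q_b(J_b-h)+(n+h)^2$ gives
$$\sum_bc_b(h-J_b)\le B/2.\tag{5}$$

**The likelihood ratio.** Fix the history, and consider the paths that make exactly $J_b$ changes inside each block $b$. Counting the changes between blocks too, they make at most
$$B(h+1)+\bar Q\le(\sigma T/T'+2T/n)L+\bar Q$$
changes. This is less than $S$ when $n$ is large and then $\delta$ is small, so freezing does not affect these paths. Hence $Z\ge\prod_bZ_b(J_b)$. With (5) we obtain
$$-\ln Z\le\sum_b(-\ln W_b-c_bh)+B\big(\tfrac12+\ln n\big).$$
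By (4) the summands have conditional mean at most $n/T'+1$. By (3) their conditional variances are bounded uniformly in $\delta$. Chebyshev's inequality shows that, with probability tending to one,
$$-\ln Z\le\Big(\frac T{T'}+\frac{T(2+\ln n)}n\Big)L.$$
For large $n$ the bracket is below one. Lemma 4 with $N=Bn$ gives $\liminf\mathbb E_\mu[\tau]/L\ge T$.

**The endpoints.** For $\sigma=0$, the claim is the usual bound $\liminf\mathbb E_\mu[\tau]/L\ge1/D$ for $\delta$-correct algorithms [2]. For $\sigma=\infty$, the result just proved applies with every finite $\sigma'$. Since $g(c)\le G+c$, we have $T(\sigma')\ge\min\{1/G,\sigma'\}$, and we let $\sigma'\to\infty$. ∎

## C Few changes

### C.1 Proof of Theorem 2(a): gradient descent

Let $w$ be an oracle allocation. By tracking, fix a deterministic sequence of arms in the support of $w$ for which $N_t-tw$ is bounded.

For $\lambda\in\Lambda$, let $\bar\lambda$ be the point of the segment $[\mu,\lambda]$ with $\sum_kw^kd(\mu^k,\bar\lambda^k)=D$. The ratio $1/r_t(\bar\lambda)$ has mean one under $\bar\lambda$, and it decreases as $X_t$ moves in the direction from $\mu^{k_t}$ to $\lambda^{k_t}$. The family is stochastically increasing, so the mean under $\lambda$ is at most one. Consequently $\mathbb E_\phi\prod_t1/r_t(\bar\lambda_t)\le1$ for every environment confined to $\Lambda$.

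Define vectors in $\mathbb R^K$ by
$$u(\lambda)^k=\sqrt{w^kv(\mu^k)}\;a^k(\bar\lambda),\qquad \xi_t=\frac{X_t-\mu^{k_t}}{\sqrt{w^{k_t}v(\mu^{k_t})}}\;e_{k_t},$$
and let $R=\sup_{\lambda\in\Lambda}\|u(\lambda)\|$. By (1) and tracking, there is a constant $A$ such that every interval $I$ of rounds satisfies
$$-\sum_{t\in I}\ln r_t(\bar\lambda)\ge|I|D-A-\sum_{t\in I}\langle u(\lambda),\xi_t\rangle.$$
Let $z_1=0$, and let $z_{t+1}$ be the projection of $z_t+\alpha\xi_t$ on the ball of radius $R$. For $u$ in that ball,
$$\langle u-z_t,\xi_t\rangle\le\frac{\|z_t-u\|^2-\|z_{t+1}-u\|^2}{2\alpha}+\frac\alpha2\|\xi_t\|^2.$$
Sum over each of the $S_n+1$ intervals on which the environment is constant. With $c=A+2R^2/\alpha$ and
$$\ln Y=nD-c-\sum_{t\le n}\Big(\langle z_t,\xi_t\rangle+\frac\alpha2\|\xi_t\|^2\Big),$$
we get $Ye^{-cS_n}\le\prod_t1/r_t(\bar\lambda_t)$. So $Y$ is a certificate.

Under $\mu$ the linear terms have mean zero, and $\mathbb E\|\xi_t\|^2=1/w^{k_t}$ has long-run average at most $K$. Apply Lemma 2, let $n\to\infty$ and write $x=2R^2/\alpha$. This gives
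$$g(A+x)\ge D-KR^2/x\qquad\text{for all }x>0.\tag{6}$$
The choice $x=R\sqrt{K/(D\sigma)}$ yields $D\,T(\sigma)\le1+2R\sqrt{K\sigma/D}+O(\sigma)$. For Gaussian arms $R^2=2D$. ∎

### C.2 Proof of Theorem 2(b): tracking a corrected target

**The sampling rule.** Let $\Sigma_t^k=\sum_{s\le t:\,k_s=k}(X_s-\mu^k)$. By linear independence there is a linear map $M:\mathbb R^K\to\mathbb R^K$ with $\langle Mx,d_j\rangle=\langle a(\zeta_j),x\rangle$ for all $j$ and $x$. Put $\beta(x)=\sum_k(Mx)^k$ and
$$y_t=N_t-tw-M\Sigma_t+\beta(\Sigma_t)w.$$
The coordinates of $y_t$ sum to zero. By (1), for every $j$,
$$\sum_{s\le t}\ln r_s(\zeta_j)=D\big(\beta(\Sigma_t)-t\big)-\langle y_t,d_j\rangle.\tag{7}$$
MAX plays $k_{t+1}\in\arg\min_ky_t^k$.

**Concentration.** The increment $\chi=y_{t+1}-y_t$ has conditional mean $e_{k_{t+1}}-w$ and satisfies $\|\chi\|\le C(1+|X_{t+1}|)$. Thus
$$\mathbb E[\langle y_t,\chi\rangle\mid H_t]=\min_ky^k_t-\langle w,y_t\rangle\le-\frac{\min_kw^k}{\sqrt K}\,\|y_t\|.$$
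Also $\|y+\chi\|\le\|y\|+\langle y,\chi\rangle/\|y\|+\|\chi\|^2/(2\|y\|)$. So $\|y_t\|$ has drift at most $-\kappa$ outside a bounded set, and its increments have a uniformly bounded exponential moment. As in [21], a second-order expansion gives, for a small $\alpha>0$,
$$\mathbb E[e^{\alpha\|y_{t+1}\|}\mid H_t]\le(1-\kappa)e^{\alpha\|y_t\|}+C.$$
Hence $\sup_t\mathbb Ee^{\alpha\|y_t\|}<\infty$.

Write $\Sigma(I)$ and $N(I)$ for increments over an interval $I$, and let $n\ge2$. Apply Bernstein's inequality to the martingale $\Sigma_t$ and take a union bound. With probability at least $1-n^{-2}$, for all $t\le n$ and all intervals $I\subseteq[n]$,
$$\|y_t\|\le C\ln n,\qquad\|\Sigma(I)\|+\big\|N(I)-|I|w\big\|\le C\big(\sqrt{|I|\ln n}+\ln n\big).$$

**Bounding the wealth.** Work on this event. Let $\lambda\in\Lambda$ be at distance $s$ from its nearest $\zeta_j$. By (1) and regularity,
$$\sum_{t\in I}\ln\frac{r_t(\lambda)}{r_t(\zeta_j)}\le Cs\big(\sqrt{|I|\ln n}+\ln n\big)-\kappa|I|s^2\le C\ln n.$$
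Combine this with (7) on each interval where the environment is constant. Every path satisfies
$$\sum_{t\le n}\ln r_t(\lambda_t)\le D\big(\beta(\Sigma_n)-n\big)+(S_n+1)C_1\ln n.$$
For $c=C_1\ln n$ it follows that $\ln W_n\le D(\beta(\Sigma_n)-n)+c$.

Off the event, this inequality fails by at most $C\sum_t(1+|X_t|)$. By Cauchy–Schwarz, that contributes $O(1)$ in expectation. Since $\mathbb E\beta(\Sigma_n)=0$,
$$g(C_1\ln n)\ge\frac{V_n(C_1\ln n)}n\ge D-\frac{C\ln n}n.$$
Take $n=\lceil1/\sigma\rceil$. ∎

### C.3 Proof of Theorem 2(c) and (d): rebalancing

Let the mixed strategy put mass $q_j>0$ on points $\zeta_j$. The environment draws its model from $q$, and redraws it independently at certain times. Let $R_j$ be the sum of $\ln r_t(\zeta_j)$ since the last draw, and define
$$\Gamma=\ln\sum_jq_je^{R_j}-\sum_jq_jR_j\ge0.$$
Between draws, the log-wealth changes by $\sum_jq_jR_j+\Gamma$. The first term has drift at least $-D$ per round, whichever arm is pulled.

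**Part (c).** Redraw whenever $\Gamma\ge c+1$. A redraw costs at most $c$, so
$$\mathbb E\ln W_n\ge-nD+\mathbb E[\text{number of redraws}].$$
In one round with arm $k$, the increment of $\Gamma$ is
$$\ln\sum_jp_jr_t(\zeta_j)-\sum_jq_j\ln r_t(\zeta_j),\qquad p_j\propto q_je^{R_j}.$$
Under $\bar\nu=\sum_jp_j\nu_{\zeta_j^k}$, its mean is $\sum_jq_j\mathrm{KL}(\bar\nu,\nu_{\zeta^k_j})$. This is positive because the $\zeta_j^k$ are not all equal. So the increment is positive with positive probability under the equivalent law $\nu_{\mu^k}$, for every $p$ in the closed simplex.

The sets $\{p:\mathbb P_\mu(\text{increment}>\epsilon)>\epsilon\}$ are open by Fatou's lemma, and they increase to the whole simplex as $\epsilon\downarrow0$. By compactness, one $\epsilon$ works for all $p$ and $k$.

Any $n_0=\lceil(c+1)/\epsilon\rceil$ consecutive rounds therefore contain a redraw with conditional probability at least $\epsilon^{n_0}$. Hence
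$$g(c)\le D-\epsilon^{n_0}/n_0\le D\big(1-e^{-C(c+1)}\big),$$
and $D\,T(\sigma)\ge\inf_c\{1+c\sigma+e^{-C(c+1)}\}$. If $c+1\le\ln(1/\sigma)/(2C)$, the last term is at least $\sqrt\sigma$. Otherwise $c\sigma\ge\kappa\sigma\ln(1/\sigma)$. This proves (c).

**Part (d).** Condition on the algorithm's seed, which fixes the arm sequence. Redraw every $n=\lceil2/(D\sigma)\rceil$ rounds.

In each block some arm $k$ is pulled at least $n/K$ times. Choose $j,j'$ with $\zeta_j^k\ne\zeta_{j'}^k$. At the end of the block, $R_j-R_{j'}$ is a non-zero multiple of a sum of at least $n/K$ i.i.d. non-degenerate variables, plus an independent term. By the central limit theorem, $\mathbb E|R_j-R_{j'}|\ge\kappa\sqrt n$.

With $q_{\min}=\min_jq_j$, we have $\Gamma\ge q_{\min}|R_j-R_{j'}|+\ln q_{\min}$. For large $n$, each block therefore contributes at most $nD-\kappa\sqrt n$ to the mean of $-\ln Z$. This remains true, with a smaller $\kappa$, when the $\zeta_j$ are replaced by sufficiently close points of $\Lambda$.

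Let $T<2/D$ satisfy $T(D-\kappa/\sqrt n)<1$. For small $\delta$, this environment makes at most $S$ changes in $TL$ rounds. Chebyshev's inequality and Lemma 4 give $\liminf\mathbb E_\mu[\tau]/L\ge T$. Since $n\asymp1/\sigma$, this proves (d). ∎

### C.4 Proof of Lemma 3

Let arm 1 be the best arm in the first case. The set $\bar\Lambda$ is a union of at least two pieces of $\mathcal B$. They are $\{\lambda^j\ge\lambda^1\}$ for $j\ge2$ in the first case, and $\{\lambda^j\le\gamma\}$ in the second.

An oracle allocation $w$ has positive entries, since otherwise MIN could reach $\bar\Lambda$ at no cost. In the natural parameters each piece is convex, and $\sum_kw^kd(\mu^k,\cdot)$ is strongly convex. So piece $j$ has a unique minimiser $\zeta_j$, with quadratic growth around it.

For Minimum Threshold, $\zeta_j$ replaces $\mu^j$ by $\gamma$. For Best Arm, it replaces $\mu^1$ and $\mu^j$ by $x_j=(w^1\mu^1+w^j\mu^j)/(w^1+w^j)$. In both cases only $\zeta_j$ moves arm $j$, so the $d_j$ are linearly independent.

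A minimax strategy $q$ on the compact set $\bar\Lambda$ is supported on best responses to $w$, and it pays exactly $D$ to every arm. It must therefore charge every $\zeta_j$. So every $\zeta_j$ is a best response, which proves regularity, and coordinate $j$ is not constant under $q$.

It remains to check coordinate 1 for Best Arm. Eliminating $w^j$ gives
$$\frac D{w^1}=d(\mu^1,x_j)+(\mu^1-x_j)\frac{d(\mu^j,x_j)}{x_j-\mu^j}.$$
For fixed $x_j$, the last fraction is strictly monotone in $\mu^j<x_j$, because $d$ is strictly convex in its first argument. Distinct values of $\mu^j$ therefore give distinct values of $x_j$. ∎

## D Unlimited changes: proof of Theorem 3

Here the constants depend only on the family and on the interval.

**The general bound.** The inequality $G\le D$ is in Lemma 1. For a mean $x$, define the quadratic polynomial
$$f_x(y)=(y-x)^2-v'(x)(y-x)-v(x).$$
Its expectation under $\nu_z$ is $(z-x)^2+v(z)-v(x)-v'(x)(z-x)$. As a function of $z$, this vanishes together with its derivative at $x$, and its second derivative is $2+v''(z)$.

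Let $m_j$ be the central moments of $\nu_z$. The cumulant identities give $v'=m_3/m_2$ and
$$2+v''(z)=\frac{m_4-m_2^2-m_3^2/m_2}{m_2^2}=\frac{\mathbb E_{\nu_z}[f_z^2]}{v(z)^2}.$$
This is positive, because a monic quadratic cannot vanish at three points. By compactness, $\mathbb E_{\nu_z}f_x\ge\kappa\,d(x,z)$ for all $x,z$ in the interval.

Let $P=\nu_x$, and let $Q=\int\nu_z\,q(dz)$ be a mixture over the interval. Cauchy–Schwarz and the Hellinger bound for the divergence give
$$(\mathbb E_Qf_x-\mathbb E_Pf_x)^2\le2(\mathbb E_Pf_x^2+\mathbb E_Qf_x^2)\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le C\,\mathrm{KL}(P,Q).$$
Thus $\mathrm{KL}(P,Q)\ge\kappa(\mathbb E_{z\sim q}d(x,z))^2$. Apply this to every arm and average with an oracle allocation $w$. By Jensen's inequality,
$$G\ge\kappa\inf_q\Big(\mathbb E_{\lambda\sim q}\sum_kw^kd(\mu^k,\lambda^k)\Big)^2=\kappa D^2.$$

**The example.** Uniform weights give $D\ge\Delta^2/(4K)$. Raising the least sampled suboptimal arm to $\Delta$ gives $D\le\Delta^2/(2(K-1))$.

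Now let $q$ raise a uniformly chosen suboptimal arm to $\Delta$, and lower the other suboptimal arms to $-\Delta/(K-2)$. It is supported on $\bar\Lambda$ and leaves arm 1 unchanged. Every other arm receives a shift $s$ with $|s|\le1$, mean zero and second moment $\Delta^2/(K-2)$.

The density ratio of its mixture is $\varrho(y)=\mathbb E_se^{sy-s^2/2}$, which is at least $e^{-1/2}$ by Jensen's inequality. Let $s'$ be an independent copy of $s$. The divergence on that arm is
$$\mathbb E_{\nu_0}[\varrho-1-\ln\varrho]\le\frac e2\,\mathbb E_{\nu_0}(\varrho-1)^2=\frac e2\big(\mathbb Ee^{ss'}-1\big)\le\frac e2\,\frac{\Delta^4}{(K-2)^2},$$
where we used $e^t\le1+t+t^2$ for $|t|\le1$. Together with the general bound, this gives $G\asymp\Delta^4/K^2$. ∎

## E The solved instances: proof of Theorem 4

Write the two alternatives as $\Delta\alpha$ and $\Delta\beta$ with $\alpha,\beta\in\mathbb R^K$, and let $\psi(z)=1/(1+e^{-z})$.

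**Lemma 5.** Let $b>0$, and let $p:\mathbb R\to(0,1)$ have a Lipschitz derivative. Suppose that:

- $\psi(z-c)\le p(z)\le\psi(z+c)$ for all $z$, with equality on the left for $z\ge b$ and on the right for $z\le-b$;
- the function
$$H=\max_k\big[(\alpha^k)^2p+(\beta^k)^2(1-p)-(\alpha^k-\beta^k)^2p'\big]$$
is at least $\theta$ everywhere and equals $\theta$ on $[-b,b]$.

Then $g(c)=\theta\Delta^2/2+O(\Delta^3)$.

*Proof.* An environment's holding in alternative $\lambda$ before round $t$ is
$$\mathbb E_U\Big[\mathbf 1\{\lambda_t=\lambda\}\,e^{-cS_t}\prod_{s<t}r_s(\lambda_s)\Big],$$
which is a function of $H_{t-1}$. The two holdings evolve by returns and by transfers that are multiplied by $e^{-c}$. Conversely, any transfer policy is realised by an environment that changes model with the corresponding probabilities.

For holdings $(x,y)$, put $z=\ln(x/y)$ and $F(x,y)=\ln y+\int_0^zp$. Up to additive constants, $F$ equals $\ln(y+e^{-c}x)$ for $z\ge b$ and $\ln(x+e^{-c}y)$ for $z\le-b$. So $F$ extends continuously to the case where one holding is zero, and $F-\ln(x+y)$ is bounded.

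We have
$$\frac{\partial_xF}{\partial_yF}=\frac{e^{-z}p}{1-p}\in[e^{-c},e^c].$$
Hence no transfer increases $F$. A transfer that brings $z$ from outside $[-b,b]$ to the nearest endpoint leaves $F$ unchanged.

Pulling arm $k$ adds $\alpha^k\Delta X-(\alpha^k\Delta)^2/2$ to $\ln x$, and the analogous term to $\ln y$, where $X$ is standard normal. By Taylor's formula, the expected increment of $F$ is $-\Delta^2/2$ times the bracket in the definition of $H$, plus $O(\Delta^3)$ uniformly in $z$.

Against any environment, MAX obtains an increment of at most $-\theta\Delta^2/2+O(\Delta^3)$ by pulling a maximising arm. Against any sampling rule, MIN obtains at least $-\theta\Delta^2/2-O(\Delta^3)$ by returning to $[-b,b]$ before every round. Sum over $n$ rounds and apply Lemma 1. ∎

In both cases we define $p$ on $[0,b]$, set $p=\psi(\cdot-c)$ beyond $b$, and extend by $p(-z)=1-p(z)$.

**Case (i).** Here $H=1-4p'$ and $D=\Delta^2/2$. Take $b=c+2u=\sinh2u$ and
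$$p(z)=\frac12+\frac{z}{4\cosh^2u}\qquad\text{on }[0,b].$$
This line is tangent to $\psi(\cdot-c)$ at $b$. It lies above that function on $[c,b]$ by concavity, and on $[0,c]$ because $p\ge1/2$. It lies below the concave function $\psi(\cdot+c)$, because it does so at both endpoints.

On the band $H=\tanh^2u$. Outside the band $p'$ is smaller, so $H$ is larger. Lemma 5 gives $g/D\to\tanh^2u$.

**Case (ii).** Here $H=\max\{p,1-p\}-p'$ and $D=\Delta^2/4$. Define $s\in(1/2,1)$ by
$$1-s=\frac{\sqrt{e^c/2}}{\sqrt{2e^c}+\sqrt{e^c-1}}.$$
It solves $s^2+e^{-c}(1-s)^2=1/2$. Define $b$ by $\psi(b-c)=s$, and take
$$p(z)=s^2+e^{-c}(1-s)^2e^z\qquad\text{on }[0,b].$$
Then $p(0)=1/2$. As functions of $e^z$, both $\psi(z-c)$ and $\psi(z+c)$ are concave, and $p$ is the tangent line to the former at $z=b$. The two required inequalities follow as in case (i).

On $[0,b]$ we have $H=p-p'=s^2$, and beyond $b$ we have $H=p^2\ge s^2$. Lemma 5 gives
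$$g/D\to2s^2=1-\big(\sqrt{2e^c}+\sqrt{e^c-1}\big)^{-2}.$$

**Passing to $T(\sigma)$.** Pointwise convergence gives the upper bound on $\limsup D\,T(\sigma)$.

For the lower bound, $g/D\le1$ restricts the infimum to a bounded range of $c$. On each interval $[j\epsilon,(j+1)\epsilon]$ of that range, monotonicity of $g$ bounds the objective from below by $(1+j\epsilon\sigma)D/g((j+1)\epsilon)$. Let $\Delta\to0$ and then $\epsilon\to0$. ∎
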